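# Galois Groups and Explicit Reduced Models of Electrical Networks with Constant Power Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the load variables of a power network with constant power loads can be eliminated explicitly. For lossless networks with constant voltage magnitudes and generic parameters, we determine the Galois group of the load flow equations on every graph. It is a product of symmetric groups and Weyl groups of type $D$. Consequently, for generic parameters, the reduced model in the generator angles can be written with radicals, elementary functions and quadratures if and only if no path between two generators contains two consecutive load buses. We also obtain the Galois group and the corresponding classification for the coupled lossy power flow with generic line admittances, shunts and loads. Finally, we consider the lossless model with arbitrary positive line weights and almost all loads. If two generators are joined through load buses, then no trigonometric ordinary differential equation, of any dimension, reproduces the generator dynamics on an open set of initial states.

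## I. Introduction

Structure preserving models of power networks combine the swing equations of the generators with algebraic constraints at the loads [2]. If the constraints are linear, Kron reduction removes them and leaves an ordinary differential equation (ODE) on the generators alone [3]. Much of the analysis of multi-machine systems rests on this step. Constant power loads make the constraints nonlinear.

Two lines of work address nonlinear constraints. The first looks for a smaller network. Conditions for a nonlinear Kron reduction are given in [4], and obstructions for power-law resistors in [5]. The second looks for an explicit differential equation. Monshizadeh, De Persis, van der Schaft and Scherpen [1] start from the premise that constant power constraints cannot be solved explicitly. They differentiate the constraints and use a projected incidence matrix to obtain an explicit ODE. The loads are conserved quantities of that ODE, so the constraints survive as a condition on the initial state. This leaves two questions. For which networks are the constraints really unsolvable? And can other state variables remove the condition on the initial state?

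Counting solutions, as in [6]–[8], does not answer the first question. A tree with one generator has exponentially many complex load flow solutions, all given by square roots. The deciding object is the Galois group. Irreducibility and symmetries of the equations with zero injections are studied in [9]. Esterov [10] classifies the solvable sparse polynomial systems with independent coefficients, but in a power network each line parameter occurs in the equations at both of its ends. Galois groups of a different network problem appear in [11]. To our knowledge, the group of the load flow equations has not been determined.

In this paper, we first compute this group for every lossless network with constant voltage magnitudes and generic parameters. We deduce exactly which of these networks have a closed-form reduced model in the generator angles. For all the others, we find the exact degree of the polynomial equation that any formula must solve, even if it may also use integrals. Next, we do the same for the coupled lossy power flow with generic admittances, shunts and loads. Coupled power flow is named as an open direction in [1]. Finally, for the lossless model with any positive weights and almost all loads, we answer the second question for trigonometric models, the class to which the model of [1] belongs. If each generator is attached by a single line to its own load bus, the answer extends to arbitrary meromorphic functions.

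The paper is organized as follows. Section II describes the model, and Section III develops the monodromy tools. Section IV treats the lossless model and Section V the coupled power flow. Models in arbitrary coordinates are discussed in Section VI, and Section VII concludes.

## II. Power Network

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n$ buses and $m$ lines. The buses consist of $n_g\ge1$ generators and $n_\ell\ge 1$ loads. A *cluster* is a connected component of the subgraph induced by the loads. Paths have no repeated buses.

Let $B=\operatorname{col}(B_G,B_L)$ be the incidence matrix, let $\Gamma=\operatorname{diag}(\gamma_e)$ contain the positive line weights, and put $\eta=B^T\theta$. With $M$ and $A$ positive diagonal, the model of [1] is

$$M\ddot\theta_G=-A\dot\theta_G-B_G\Gamma\sin\eta+u,\tag{1a}$$
$$p^*=B_L\Gamma\sin\eta .\tag{1b}$$

A solution of (1b) is *secure* if $\eta\in(-\frac\pi2,\frac\pi2)^m$.

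**Assumption 1.** Equation (1b) has a secure solution.

Two secure solutions with the same $\theta_G$ satisfy $(\eta-\eta')^T\Gamma(\sin\eta-\sin\eta')=0$, and hence coincide. Let $L=B\Gamma[\cos\eta]B^T$, where $[\cdot]$ denotes a diagonal matrix. Its block $L_{LL}$ is positive definite at a secure solution. Thus $\theta_L$ and $P_G=B_G\Gamma\sin\eta$ are analytic functions of $\theta_G$ on an open set, and (1) reduces to

$$\dot\theta_G=\omega_G,\qquad M\dot\omega_G=-A\omega_G-P_G(\theta_G)+u.\tag{2}$$

Differentiating (1b) gives

$$\frac{\partial P_G}{\partial p^*}=L_{GL}L_{LL}^{-1}=-\Big(\frac{\partial\theta_L}{\partial\theta_G}\Big)^T.\tag{3}$$

The second equality is the equation $\dot\eta=B_S^T(\eta)\omega_G$ of [1], where $B_S=B_G-L_{GL}L_{LL}^{-1}B_L$ is the projected incidence matrix.

In the variables $z_j=e^{\mathrm i\theta_j}$, (1b) is a system of Laurent polynomial equations. A statement holds for *generic* parameters if it holds outside a proper algebraic subset. Almost all physical parameter values are generic.

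**Definition 1.** A function of the variables $t$ is *$\nu$-explicit* if, on some open set, it belongs to the last field of a tower $\mathbb C(t)=K_0\subset\dots\subset K_r$ of fields of meromorphic functions. Here $K_{j+1}=K_j(y)$, where one of the following holds:

- (a) all partial derivatives of $y$ lie in $K_j$;
- (b) all logarithmic partial derivatives of $y$ lie in $K_j$;
- (c) $y$ is algebraic of degree at most $\nu$ over $K_j$.

A function has a *closed form* if it is $1$-explicit. For functions of $\theta_G$ we take $t=z_G$. □

Steps (a) and (b) supply logarithms and exponentials. Closed forms therefore include all radicals, all elementary functions and their iterated integrals.

## III. Monodromy of Systems with Linear Parameters

This section does not use the network interpretation. Consider

$$q=\Phi(s,c,w)=\Phi_0(s,w)+\sum_j c_j\,\varphi_j(s,w)\,b_j .\tag{4}$$

The unknown is $w\in(\mathbb C^*)^k$, and the parameters are $(s,c,q)$. The vectors $b_j\in\mathbb C^k$ are constant, $s$ ranges over a product of copies of $\mathbb C$ and $\mathbb C^*$, and $\Phi_0,\varphi_j$ are Laurent polynomials. Assume that $J=\det\Phi_w$ is not identically zero, and put $\pi(s,c,w)=(s,c,\Phi)$.

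Outside a hypersurface $\Delta$ of parameters, (4) has a constant number $d$ of solutions, all nondegenerate. Continuation along loops permutes these *branches*. The resulting monodromy group is the Galois group of the field generated by the branches [12]. A small loop around a component of $\Delta$ gives its *local monodromy*, which is defined up to conjugacy. We write $\mathfrak S_d$ and $\mathfrak A_d$ for the symmetric and alternating groups.

The first two lemmas are classical; see [14] for the second.

**Lemma 2.** *Split the parameters as $(t',t)$. For generic $t'$, the group obtained by varying only $t$ is a normal subgroup of the full monodromy group. It contains the local monodromy of every component of $\Delta$ that depends on $t$. If $t$ ranges over an affine space, it is generated by conjugates of these elements.*

**Proof.** A morphism of complex varieties is a locally trivial fibration over a dense Zariski open subset of its target [15]. Apply this to the projection of the complement of $\Delta$ to $t'$. Passing to a Zariski open subset does not change the monodromy group, and the fundamental group of a fibre has normal image.

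A generic fibre meets exactly those components of $\Delta$ that depend on $t$. It does so transversally at the generic points of the intersection. Finally, the fundamental group of a hypersurface complement in affine space is generated by conjugates of small loops around the hypersurface. ∎

**Lemma 3.** *Let $N$ be a finite Galois extension of $\mathbb C(t)$. Suppose that its group has a subgroup $\mathfrak A\cong\mathfrak A_d$ with $d>\max\{4,\nu\}$. Then $\mathfrak A$ fixes every $\nu$-explicit element of $N$.*

**Proof.** We show by induction that $\mathfrak A\subset\operatorname{Gal}(NK_j/K_j)$. Adjoining a transcendental $y$ does not change this group, so let $y$ be algebraic of degree $r$.

In case (a), $y-\operatorname{Tr}(y)/r$ is constant, so $y\in K_j$. In case (b), $y^r/\operatorname{Norm}(y)$ is constant, so the extension is cyclic. In every case, $K_{j+1}$ therefore lies in a Galois extension $K'$ of $K_j$ whose group is cyclic or embeds in $\mathfrak S_\nu$.

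Now $\operatorname{Gal}(NK'/K')$ is normal in $\operatorname{Gal}(NK_j/K_j)$, with a quotient that is cyclic or has order at most $\nu!$. The group $\mathfrak A$ is simple, nonabelian and of order $d!/2>\nu!$. Hence it maps trivially to this quotient. ∎

Differentiating (4) shows that every branch satisfies

$$\frac{\partial w}{\partial c_j}+\varphi_j\,\frac{\partial w}{\partial q}\,b_j=0.\tag{5}$$

A point is a *fold* if $\Phi_w$ has corank one there, with right and left null vectors $v$ and $\alpha$, and $\alpha^T\Phi_{ww}[v,v]\ne0$. By Jacobi's formula, the last condition means that $J$ has nonzero derivative along $v$. Near a fold, the critical values form a smooth hypersurface with normal

$$\big(-\alpha^T\Phi_s,\ (-\varphi_j\,\alpha^Tb_j)_j,\ \alpha^T\big).\tag{6}$$

Exactly two branches meet at the fold, and a small loop exchanges them.

We must also control the remaining branches, including those that escape to infinity. Reading a singular solution from the normal of a discriminant is a classical idea [13]. Identity (5) extends it to escaping branches.

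**Proposition 4.** *Let $x^*$ be a fold with $\alpha^Tb_j\ne0$ for all $j$, and let $\Delta$ be smooth at $\pi(x^*)$. Suppose that a branch is moved by a small loop around $\Delta$ at this point. Then, on this branch, $\varphi_j\to\varphi_j(x^*)$ for all $j$ as the parameters tend to $\pi(x^*)$.*

**Proof.** Let $\tau=0$ be a reduced local equation of $\Delta$, and fix $j$. By (6), $\tau_qb_j\ne0$ and $\varphi_j(x^*)=-\tau_{c_j}/(\tau_qb_j)$. It therefore suffices to show that

$$\tau_{c_j}+\varphi_j\,\tau_qb_j\to0\tag{7}$$

on the branch. Use local coordinates $(\tau,y)$, where $y$ consists of $s$, $c$ and a basis of the linear forms in $q$ that vanish on $b_j$. The branch has a Puiseux expansion $w_l=\tau^{a_l}h_l(\tau^{1/r},y)$, with $h_l$ holomorphic and nonvanishing.

Suppose that all $a_l$ are zero. Setting $\tau=0$ gives a holomorphic section of $\pi$ over $\Delta$. Its value at $\pi(x^*)$ is degenerate, since otherwise the loop would fix the branch. The image of $d\pi$ there is a proper subspace containing the tangent space of $\Delta$. Hence $d\tau$ annihilates it, which gives (7).

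Suppose that some $a_l\neq0$. In the coordinates $(\tau,y)$, identity (5) reads

$$(\tau_{c_j}+\varphi_j\tau_qb_j)\,\partial_\tau\log w_l+\partial_{c_j}\log w_l=0.$$

The last term is bounded, while $\partial_\tau\log w_l=(a_l+o(1))/\tau$. Again (7) follows. ∎

## IV. Lossless Model

### A. The Galois group of the load flow

Merge all generators into a root $o$ and discard the loops. We call a cycle of the resulting multigraph a *circuit*. In $\mathcal G$, a circuit is either a cycle or a path between two distinct generators. Replacing parallel lines by single edges gives a simple graph $\mathcal H$.

A *block* $\beta$ of $\mathcal H$ is a bridge or a maximal 2-connected subgraph. Its *top* is its vertex closest to $o$, and $k_\beta$ is the number of its other vertices. Let $\mathcal E_\beta$ be the set of lines of $\mathcal G$ that map into $\beta$. Any two of them lie on a common circuit. The block is *active* if these lines meet at least two generators.

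For a load $j$, let $q_j$ be the sum of $p^*$ over $j$ and all buses that $j$ separates from $o$. The map $p^*\mapsto q$ is triangular and invertible. Adding the corresponding rows of (1b) splits that equation into one system for each block:

$$q_\beta=\sum_{e\in\mathcal E_\beta}\gamma_e\sin(\eta_e)\,b_e .\tag{8}$$

Here $q_\beta$ and $b_e$ are the restrictions of $q$ and of column $e$ of $B$ to the vertices of $\beta$ other than its top.

For an active block, the unknowns are $w_j=z_j$. For an inactive block, the top is a single bus of $\mathcal G$ and the unknowns are $w_j=z_j/z_{\rm top}$. In that case (8) does not involve $z_G$. Each system (8) has the form (4), with $c=\gamma$, $s=z_G$ and $\varphi_e=\sin\eta_e$. We write $x_e=e^{\mathrm i\eta_e}$.

Define

$$Q_\beta=\operatorname{conv}\{\pm b_e: e\in\mathcal E_\beta\},\qquad d_\beta=k_\beta!\operatorname{vol}Q_\beta .$$

A bridge has $d_\beta=2$. Every other block has

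$$d_\beta>2^{k_\beta}\ge4.\tag{9}$$

Indeed, a spanning tree gives a cross-polytope of normalized volume $2^{k_\beta}$, and the vector of any other edge of $\beta$ lies outside it.

A block is of *type $D$* if it is inactive, bipartite and not a bridge. Such a block has the involution $\iota:x_e\mapsto-1/x_e$, which preserves all sines (compare [9]). It pairs the solutions of (8) and commutes with the monodromy.

Let $W(D_r)$ be the group of signed permutations of $r$ symbols with an even number of sign changes. Put $\mathfrak G_\beta=W(D_{d_\beta/2})$ for blocks of type $D$, where $\iota$ reverses the sign of a symbol. Put $\mathfrak G_\beta=\mathfrak S_{d_\beta}$ for all other blocks.

**Theorem 5.** *The following statements hold, with each factor acting on the solutions of its own block.*

1. *For generic $(\gamma,\theta_G)$, the Galois group of (1b) with respect to the loads is $\prod_\beta\mathfrak G_\beta$.*
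2. *For generic $(\gamma,p^*)$, the Galois group of (1b) with respect to the generator angles is $\prod_{\beta\ \mathrm{active}}\mathfrak S_{d_\beta}$.*

The proof requires two lemmas. For a single generator, the generic root count in the first is due to [8].

**Lemma 6.** *For generic $(\gamma,z_G)$ and every $q_\beta$, system (8) has exactly $d_\beta$ solutions, counted with multiplicity.*

**Proof.** By the theorem of Kouchnirenko and Bernstein [16], this holds if no truncation of (8) to a proper face of $Q_\beta$ has a zero in the torus.

Such a face does not contain the origin, so it contains at most one of $\pm b_e$ for each $e$. The truncated system describes the critical points of $U=\sum\gamma_ex_e^{\pm1}$, where the sum runs over the terms on the face. By Euler's identity, $U=0$ at a critical point. For any line $e$ in this sum, $-\gamma_e$ is then a critical value of $\sum_{f\ne e}\gamma_fx_f^{\pm1}/x_e^{\pm1}$. This leaves finitely many values of $\gamma_e$ once the other parameters are fixed. ∎

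**Lemma 7.** *Let $|\mathcal E_\beta|\ge2$. Then the following statements hold.*

1. *The closure of the critical values of $\pi$ for system (8) is an irreducible hypersurface $D_\beta$ that depends on $q_\beta$.*
2. *Its local monodromy has the form $(a\ b)(\iota a\ \iota b)$, with four distinct entries, if $\beta$ is of type $D$. Otherwise it is a transposition.*
3. *If $\beta$ is active and meets the generator $g$, then $D_\beta$ depends on $z_g$. Moreover, the power $P_{g,\beta}$ sent by $g$ into $\beta$ is not the same function on all branches.*

**Proof.** Put $\kappa_e=\gamma_e\cos\eta_e$. The Jacobian of (8) in the angles is $L_\beta=\sum\kappa_eb_eb_e^T$. By the matrix-tree theorem, its determinant is

$$\Psi(\kappa)=\sum_T\prod_{e\in T}\kappa_e,$$

where $T$ runs over the spanning trees of the multigraph of the block.

The polynomial $\Psi$ is irreducible. Two nonconstant factors would be homogeneous in complementary sets of variables $\mathcal E_1,\mathcal E_2$. All spanning trees would then have the same number of lines in $\mathcal E_1$. An exchange along a circuit meeting both sets contradicts this.

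The functions $\cos\eta_e$ are pairwise coprime Laurent polynomials, and no line belongs to all spanning trees. By Gauss's lemma, $\Psi(\kappa)$ is also irreducible in $(\gamma,z_G,w)$. Let $R$ be its zero set. It projects dominantly to $(z_G,w)$, to $(\gamma,z_G)$, and, through $\kappa$, to $\{\Psi=0\}$.

Let $x^*$ be a generic point of $R$. Each derivative $\partial\Psi/\partial\kappa_e=b_e^T\operatorname{adj}(L_\beta)b_e$ is a nonzero polynomial of lower degree than $\Psi$, so it does not vanish at $x^*$. Hence $L_\beta$ has corank one, and its null vector satisfies $v^Tb_e\ne0$ for all $e$.

By Lemma 6, $\pi|_R$ is generically finite, and thus immersive at $x^*$. Since $J$ vanishes to first order on $R$, the point $x^*$ is a fold. Together with (6), this proves the first statement.

By Proposition 4, every branch moved by the local monodromy converges to a solution with the same sines as $x^*$. Such a solution has $x_e'\in\{x_e,-1/x_e\}$. Let $\mathcal N$ be the set of lines with $x'_e\ne x_e$. The oriented product of the $x_e$ along a circuit $C$ depends only on $z_G$. Therefore

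$$\prod_{e\in C\cap\mathcal N}(-x_e^{-2})^{\pm1}=1 .$$

As $(z_G,w)$ is generic, this monomial equals $1$ identically. The variables $x_e$ of a forest in $\mathcal G$ are independent. So either $C\cap\mathcal N$ is empty, or $C$ is an even cycle of $\mathcal G$ contained in $\mathcal N$.

Any two lines share a circuit. Hence either $\mathcal N$ is empty, or $\mathcal N=\mathcal E_\beta$ and all circuits are even cycles of $\mathcal G$. In the latter case $\beta$ is of type $D$, and the solution is $\iota x^*$, a fold distinct from $x^*$. This proves the second statement.

For the third, consider the number $\sum_j\kappa_{gj}v_j$. Up to sign, it is both the $\theta_g$-component of (6) and the derivative of $P_{g,\beta}$ along $v$. It suffices to show that it is nonzero at $x^*$.

Suppose otherwise. Separate $g$ from the root, and let $\widetilde\Psi$ be the tree polynomial of the resulting connected multigraph. The vector $v$, extended by zero at $g$, is a null vector of its grounded Laplacian. Hence $\Psi$ divides $\widetilde\Psi$, and the quotient has degree one. This is impossible, because $\Psi$ involves every $\kappa_e$ and $\widetilde\Psi$ has degree at most one in each. ∎

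**Proof of Theorem 5.** A block with a single line is the equation $\gamma_e\sin\eta_e=\pm q_\beta$. Its local monodromy at $q_\beta=\gamma_e$ is a transposition, and we let $D_\beta$ be this hypersurface.

For any other block, fix generic $(\gamma,z_G)$ and vary $q_\beta$. The resulting group is transitive, since the torus of unknowns is irreducible. By Lemmas 2, 6 and 7, it is generated by conjugates of the local monodromy of $D_\beta$. A transitive group generated by transpositions is the full symmetric group.

For type $D$, the generators are reflections in $W(D_r)$, where $r=d_\beta/2$. Choose generators forming a spanning tree on the $r$ pairs. After relabelling signs, they generate $\mathfrak S_r$. Transitivity requires a further generator that changes signs, and its conjugates under $\mathfrak S_r$ are all the remaining reflections. Thus the group of each block is $\mathfrak G_\beta$.

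Now consider all blocks together. The hypersurface $D_\beta$ depends on $q_\beta$, which enters no other block. Its local monodromy therefore fixes the solutions of all other blocks. Hence any normal subgroup of the full monodromy group containing this element contains $\mathfrak G_\beta$, acting on block $\beta$ alone.

By Lemma 2, this applies to every block when the loads vary, which proves statement 1. When the generator angles vary, it applies to every active block by Lemma 7. Inactive blocks do not move, which proves statement 2. ∎

**Remark 8.** Continuation in $\theta_G$ is the flow of $\dot\eta=B_S^T(\eta)\omega_G$. For generic $(\gamma,p^*)$, complex loops of this equation thus realize every permutation of the load flow solutions of an active block. □

### B. Closed-form reduced models

**Theorem 9.** *Let Assumption 1 hold.*

1. *If no path between two generators contains two consecutive loads, then $P_G(\theta_G)$ has a closed form for all parameter values.*
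2. *Otherwise, let $d$ be the largest $d_\beta$ among the active blocks. Then $d\ge5$. For generic $(\gamma,p^*)$, the function $P_G$ is $\nu$-explicit if and only if $\nu\ge d$. In particular, it has no closed form.*
3. *For generic $(\gamma,\theta_G)$, the angles $\theta_L$ have a closed form as functions of the loads if and only if $\mathcal H$ is a tree.*

**Proof.** A path between two generators with two consecutive loads contains a circuit of length at least three that joins two generators. This circuit lies in an active block with $k_\beta\ge2$.

Conversely, in such a block the lines at the root meet at least two generators and at least two loads. Two of them therefore have distinct generators and distinct loads. Joining these loads in $\beta-o$ gives the required path.

In case 1, each active block thus has a single load $j$. With $a_j=\sum_g\gamma_{gj}e^{\mathrm i\theta_g}$, the secure solution of (8) is

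$$e^{\mathrm i\theta_j}=\frac{\sqrt{|a_j|^2-q_j^2}+\mathrm iq_j}{\bar a_j}.$$

An inactive block at the root draws a constant power from its generator. This gives $P_G$ in closed form.

In case 2, $d\ge5$ by (9). If $\nu\ge d$, adjoining one primitive element for each active block expresses $P_G$.

Suppose that $\nu<d$ and that $P_G$ is $\nu$-explicit. Choose an active block with $d_\beta=d$ and one of its generators $g$. By Theorem 5 and Lemma 3, the group $\mathfrak A_d$ of this block fixes $P_G$. It also fixes the contributions of all other blocks. So $P_{g,\beta}$ is the same on all branches, which contradicts Lemma 7 for generic $(\gamma,p^*)$.

For statement 3, if $\mathcal H$ is a tree, then every system (8) is quadratic. Otherwise some block satisfies (9). If that block is of type $D$, then $k_\beta\ge3$, so $d_\beta/2\ge5$. In either case, $\mathfrak G_\beta$ contains an alternating group of degree at least five that fixes no branch. Lemma 3 completes the proof. ∎

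**Example 10.** Consider two generators joined by a chain of two loads. Then $\mathcal H$ is a triangle, $Q_\beta$ is a hexagon, and the generic group is $\mathfrak S_6$. Already for these four buses, (2) generically has no closed form.

Genericity cannot be omitted. With equal weights $\gamma$ and zero loads, the transferred power is $\gamma\sin(\delta/3)$, where $\delta$ is the angle between the generators. □

## V. Coupled Power Flow

We now allow losses and variable voltage magnitudes. Let $Y$ be a complex symmetric admittance matrix with the sparsity of $\mathcal G$. Its diagonal entries are free parameters, which accounts for shunts. The generator voltage phasors $V_G$ are the variables, and each load satisfies $V_j\overline{(YV)_j}=S_j$. The reduced model is the map from $V_G$ to the generator currents $(YV)_G$, on a nondegenerate branch.

We treat barred and unbarred quantities as independent. This is a linear change of coordinates from real and imaginary parts. For a cluster $C$, let $Y_C$ be the corresponding principal submatrix and put $h=-Y_{CG}V_G$. The equations split by clusters into

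$$\bar S_j=\bar V_j(Y_CV-h)_j,\qquad S_j=V_j(\bar Y_C\bar V-\bar h)_j,\qquad j\in C.\tag{10}$$

Let $d_C$ be the generic number of complex solutions of (10).

**Theorem 11.** *For generic line admittances, shunts and loads, the following statements hold.*

1. *The Galois group with respect to the generator voltages is $\prod_C\mathfrak S_{d_C}$, and $d_C\ge2^{|C|}$.*
2. *The reduced model has a closed form if and only if every cluster consists of one bus, or of two buses only one of which is adjacent to a generator.*
3. *Otherwise, it is $\nu$-explicit if and only if $\nu\ge\max_Cd_C$.*

**Proof.** System (10) has the form (4), with $c_j=Y_{jj}$, $\varphi_j=V_j\bar V_j$, and $b_j$ the unit vector of $\bar S_j$. It can be written as

$$(Y_C-[\bar S/\varphi])V=h,\qquad(\bar Y_C-[S/\varphi])\bar V=\bar h.\tag{11}$$

So $\varphi$ determines the solution whenever these two matrices are invertible. Following the method of [12], we exhibit a transposition and prove double transitivity.

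Both arguments use a real reference network. Take $Y=\bar Y$ with entries $-1$ on the lines, and a diagonal large enough that $Y_C$ is positive definite. Take $V_G=\bar V_G=\mathbf 1$. Then $Y_C^{-1}$ is entrywise positive, and $h\ge0$ is nonzero. The smallest eigenvalue $\lambda>0$ of $Y_C$ is simple and has an eigenvector $v>0$.

*A transposition.* Put $V=\bar V=(Y_C+\lambda I)^{-1}h>0$, so that $S_j=\bar S_j=-\lambda V_j^2$. The differential of (10) is

$$d\bar S=[V](Y_C\,dV-\lambda\,d\bar V),\qquad dS=[V](Y_C\,d\bar V-\lambda\,dV).$$

Its kernel is spanned by $(v,v)$, and its left kernel by the positive vector $\alpha=(v/V,v/V)$. The second derivative along $(v,v)$ has entries $2\lambda v_j^2>0$. Hence this point is a fold with all $\alpha^Tb_j\ne0$. Both matrices in (11) equal $Y_C+\lambda I$, and are invertible.

These nondegeneracy conditions persist at nearby folds, including folds over smooth points of $\Delta$. By Proposition 4 and (11), every moved branch converges to the fold itself. The local monodromy of the corresponding component $D_C$ is therefore a transposition.

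Let $g$ be a generator adjacent to $C$. The number $\sum_{j\in C}Y_{gj}v_j$ is negative. Up to sign, it is the $V_g$-component of (6), and it is also the derivative of $\sum_{j\in C}Y_{gj}V_j$ along the kernel. Thus $D_C$ depends on $V_g$, and the contribution of $C$ to the current at $g$ differs between branches.

*Double transitivity.* Consider the covering formed by ordered pairs of distinct solutions, with all parameters varying. On the part where $\varphi_j\ne\varphi_j'$ for all $j$, the equations determine $Y_{jj},\bar Y_{jj},S_j,\bar S_j$ rationally from the two solutions and the other parameters. This part is irreducible. It remains to exclude a component on which $\varphi_l\equiv\varphi'_l$ for some $l$.

On such a component, (5) gives

$$(\varphi_j-\varphi_j')\,\frac{\partial\varphi_l}{\partial\bar S_j}=0\qquad\text{for all }j.$$

The derivative here is a rational function on the irreducible space of solutions and parameters. For the reference network with zero loads, it equals $\bar V_l(Y_C^{-1})_{lj}/\bar V_j>0$. The determinants in (11) are nonzero at that point too. All these functions are therefore generically nonzero. It follows that $\varphi=\varphi'$, so the two solutions coincide, a contradiction.

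The full group of the cluster is doubly transitive and contains a transposition. It is therefore $\mathfrak S_{d_C}$. Since $D_C$ depends on the loads of $C$, this transposition fixes the other clusters. Lemma 2 now gives the group in statement 1.

*The degree.* Take $Y=\bar Y$ with entries $-\gamma_e$ on the lines and $1/\varepsilon$ on the diagonal. Take $\bar S_j=1/\varepsilon+\mathrm ip_j^*$, $S_j=1/\varepsilon-\mathrm ip_j^*$ and $V_g=1/\bar V_g=z_g$. Replace the two equations at each bus by their difference and $\varepsilon$ times their sum.

At $\varepsilon=0$ we obtain $V_j\bar V_j=1$ together with (1b). Nondegenerate solutions persist for small $\varepsilon$. Hence $d_C\ge\prod d_\beta\ge2^{|C|}$, where the product is over the blocks within $C\cup\{o\}$. In particular, $d_C\ge5$ for every cluster not listed in statement 2. Lemma 3 then gives statement 3 and the necessity in statement 2, exactly as in Theorem 9.

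*The remaining clusters.* For a single bus, (11) gives the quadratic equation $(Y_C\varphi-\bar S)(\bar Y_C\varphi-S)=h\bar h\varphi$.

For two buses with $h_2=\bar h_2=0$, put

$$a=V_1\bar V_2=\frac{\bar S_2-Y_{22}\varphi_2}{Y_{12}},\qquad b=\bar V_1V_2=\frac{S_2-\bar Y_{22}\varphi_2}{\bar Y_{12}}.$$

Then $\varphi_1\varphi_2=ab$. Multiplying the equations at bus 1 gives

$$\big(Y_{11}ab+(Y_{12}b-\bar S_1)\varphi_2\big)\big(\bar Y_{11}ab+(\bar Y_{12}a-S_1)\varphi_2\big)=h_1\bar h_1ab\,\varphi_2 .$$

This is a quartic equation in $\varphi_2$. In both cases, (11) gives the voltages by radicals. ∎

## VI. Reduced Models in Arbitrary Coordinates

We return to the lossless model. Theorem 9 concerns the generator angles, and an explicit model might still exist in other state variables. The model of [1] is explicit, but its initial state must satisfy (1b). We now ask whether such a condition can be avoided. In this section, the positive weights $\gamma$ are arbitrary.

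Let bus 1 be a generator, and let $\delta$ collect the angles $\theta_g-\theta_1$ of the other generators.

**Definition 12.** An *unconstrained model* is a system $\dot x=f(x,u)$ with outputs $\delta(x)$ and $\omega_G(x)$, all analytic in $x$ on a nonempty open set $U\subset\mathbb R^N$. For every constant $u$ and every initial state in $U$, its outputs must satisfy (2) for small times, with the given $p^*$.

The model is *trigonometric* if the entries of $f(\cdot,u)$, $\omega_G$, $\cos\delta$ and $\sin\delta$ are rational functions of the $x_j$, $\cos x_j$ and $\sin x_j$. It is *meromorphic* if these entries extend to meromorphic functions on $\mathbb C^N$. □

The dimension $N$ is unrestricted. Let $\mathbb F$ be the algebraic closure of $\mathbb Q(\gamma)$ in $\mathbb C$. This field is countable, so almost every $p^*$ has algebraically independent entries over $\mathbb F$.

**Theorem 13.** *Let Assumption 1 hold, and let the entries of $p^*$ be algebraically independent over $\mathbb F$.*

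1. *A trigonometric unconstrained model exists if and only if every cluster is adjacent to only one generator.*
2. *Suppose that $n_g\ge2$, that each generator has exactly one line, and that these lines end at distinct load buses. Then no meromorphic unconstrained model exists.*

The topology in statement 2 is the usual one with machines behind their transient reactances [2]. We prove the theorem after three lemmas.

Let $\mathbb T=\{z\in(\mathbb C^*)^n:z_1=1\}$, and write $p(z)=B\Gamma\sin\eta=\operatorname{col}(p_G,p_L)$. Let $X$ be any irreducible component of $\{p_L=p^*\}$. Call $z$ *free* if $z_2,\dots,z_n$ are algebraically independent over $\mathbb F$.

Counting equations gives $\dim X\ge n_g-1$. Outside countably many proper subvarieties, a point of $X$ has transcendence degree $n_\ell+\dim X$ over $\mathbb F$, and this is at most $n-1$. Thus $\dim X=n_g-1$, and free points are dense in $X$. In particular, no nonzero Laurent polynomial over $\mathbb F$ vanishes on $X$. Applying this to $\det L_{LL}$ shows that $z_G$ gives local coordinates at free points.

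**Lemma 14.** *The map $z\mapsto(z_G,p_G(z))$ is birational from $X$ onto the closure $\Lambda$ of its image.*

**Proof.** Let $z\in X$ be free, and let $z'\in X$ have the same image. It suffices to show that $z'=z$. The pair $(z_G,p^*)$ has transcendence degree $n-1$, so $z'$ is free as well.

The local branches of (1b) through $z$ and $z'$, with both $\theta_G$ and the loads varying, parametrize part of a component of the variety $\{z_G=z'_G,\ p_L(z)=p_L(z')\}$. This component is defined over $\mathbb F$ and has dimension $n-1$. So $(z,z')$ is a generic point of it over $\mathbb F$, and $p_G$ agrees identically on the two branches.

By (3), the two branches have the same derivative $\partial\theta_L/\partial\theta_G$. Multiplication by $\zeta=z'/z$ therefore maps an open part of $X$ into $X$. Hence $\zeta X=X$. For every load $j$ and every integer $r$, we obtain

$$\sum_{l}\gamma_{jl}\Big[\Big(\frac{\zeta_j}{\zeta_l}\Big)^r\frac{z_j}{z_l}-\Big(\frac{\zeta_l}{\zeta_j}\Big)^r\frac{z_l}{z_j}\Big]=2\mathrm ip_j^* .$$

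We have $\zeta=1$ at the generators. If $\zeta\ne\mathbf 1$, some load $j$ has a neighbor $l$ with $\lambda=\zeta_j/\zeta_l\ne1$. Distinct geometric sequences are linearly independent, so the coefficient of $\lambda^r$ above vanishes. This coefficient is a nonzero Laurent polynomial over $\mathbb F$ evaluated at $z$, which contradicts freeness. ∎

Let $\mu$ be the Haar measure on $\mathbb T$, that is, Lebesgue measure in $\operatorname{Re}\theta \bmod 2\pi$ and $\operatorname{Im}\theta$.

**Lemma 15.** *For a connected network, let $\mathcal I$ be a set of buses that meets every line. Then there is a constant $c$ such that, for all $K\geq0$,*

$$\mu\{z:|p_j(z)|\le K\text{ for all }j\in\mathcal I\}\le c(1+K).$$

**Proof.** Fix $y=\operatorname{Im}\theta$. Some line $\{j,l\}$ with $j\in\mathcal I$ has $\rho=|y_j-y_l|\ge\|y\|_\infty/n$. By rotational invariance, we may let all $n$ real parts vary.

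When only $\operatorname{Re}\theta_l$ varies, $p_j$ traces an affine image of the unit circle, with semi-axes $\gamma_{jl}\cosh\rho$ and $\gamma_{jl}\sinh\rho$. The values of $\operatorname{Re}\theta_l$ with $|p_j|\le K$ therefore have measure $O((1+K)e^{-\rho})$. Integrating over the remaining real parts and over $y$ proves the claim. ∎

Recall that a variety is *unirational* if it is dominated by a rational map from an affine space. A smooth projective unirational variety of positive dimension has no nonzero holomorphic form of top degree.

**Lemma 16.** *If some cluster is adjacent to two generators, then $X$ is not unirational. Under the hypothesis of Theorem 13(2), $X$ is of general type.*

**Proof.** First suppose that $n_g\ge2$ and that every line meets a load. On the fibres of $p_L$, consider the form

$$\sigma=\frac{d\delta_2\wedge\dots\wedge d\delta_{n_g}}{\det L_{LL}} .$$

Up to sign, its product with the differentials of $p_L$ is $d\theta_2\wedge\dots\wedge d\theta_n$. For any regular function $f$, Fubini's theorem gives

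$$\int_{\|p_L\|_\infty\le K}|f|^2d\mu=\text{const}\int_{\|p\|_\infty\le K}\Big(\int_{p_L=p}|f\sigma|^2\Big)dp.\tag{12}$$

Here $p$ is complex, and the set $\det L_{LL}=0$ is omitted.

By Lemma 15, $\sigma$ is square integrable on almost every fibre. A square integrable holomorphic top form extends across analytic subsets. Choose such a fibre over a point $p^\circ$ whose entries are algebraically independent over $\mathbb F$. Every component of this fibre then has a nonzero holomorphic top form on a smooth projective model.

Some field automorphism of $\mathbb C$ over $\mathbb F$ sends $p^\circ$ to $p^*$. It preserves this property, so $X$ has the property too.

For an arbitrary network, take a cluster adjacent to two generators, together with its incident lines and adjacent generators. The preceding argument applies to this subnetwork. Since $X$ dominates the generator angles, it dominates a component of the load flow variety of the subnetwork. Hence $X$ is not unirational.

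Now assume the hypothesis of Theorem 13(2). Let $p'$ be the injection map of the connected subnetwork induced by the loads, with Haar measure $\mu'$. Put $F=\max_j|p'_j|$. We show that (12) is finite for each generator power $f=p_g$.

In the region of integration, $|p_g-p'_j|\le K$ when $g$ is attached to $j$, and $|p'_j|\le K$ at all other loads. The angles of the generator lines can be integrated separately. Under $\eta\mapsto\gamma\sin\eta$, Haar measure has an image with the locally integrable density $2/|\gamma^2-p^2|$. The line attached to $j$ thus contributes a factor $O((1+|p'_j|)^{-2})$.

Since $\sum_jp'_j=0$, at least two buses have $|p'_j|\ge F/n$. If $F>nK$, both carry generators. Also $|p_g|\le F+K$. The left side of (12) is therefore at most a constant times

$$\int(1+F)^2(1+F)^{-4}d\mu'=\int_0^\infty\frac{2\,\mu'\{F\le s\}}{(1+s)^3}\,ds .$$

This is finite by Lemma 15.

As before, $\sigma$ and all the forms $p_g\sigma$ extend holomorphically to a smooth projective model of $X$. Their ratios give the map $p_G$. Its derivative along $X$ is the Schur complement of $L$, which has rank $n_g-1$ at $z=\mathbf 1$ and hence at free points. The canonical map is thus generically finite, so $X$ is of general type. ∎

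**Proof of Theorem 13.** If every cluster is adjacent to one generator, it draws a constant power from that generator. Then (2), in the variables $(\delta,\omega_G)$, is a trigonometric unconstrained model.

Now let some cluster be adjacent to two generators, and suppose that an unconstrained model exists. We claim that $\delta(x)$ has rank $n_g-1$ somewhere. Otherwise, near a point of maximal rank, $\chi(\delta(x))\equiv0$ for some function $\chi$ with $d\chi\ne0$. Differentiating twice along a solution gives

$$d\chi\,\ddot\delta+d^2\chi[\dot\delta,\dot\delta]=0.$$

At a fixed initial state, varying $u$ changes $\ddot\delta$ arbitrarily and leaves $\delta$ and $\dot\delta$ unchanged. This is a contradiction, and the claim follows.

Taking $u=0$ in (2) gives

$$P_G=-A\omega_G(x)-M\frac{\partial\omega_G}{\partial x}f(x,0).$$

Thus $x\mapsto(e^{\mathrm i\delta},P_G)$ belongs to the same function class as the model. It maps into the variety $\Lambda$ of some component $X$, with rank $\dim\Lambda$.

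If the model is trigonometric, this map embeds $\mathbb C(\Lambda)$ in the purely transcendental field $\mathbb C(x,e^{\mathrm ix})$. Then $X$ is unirational by Lemma 14, which contradicts Lemma 16.

For statement 2, we use a theorem of Kobayashi and Ochiai [17, Thm. 2]. A meromorphic map into a compact variety of general type, with rank equal to the dimension of that variety, extends meromorphically across proper analytic subsets of its domain. By Lemmas 14 and 16, our map therefore extends from $\mathbb C^N$ to $\mathbb P^N$, and so is rational. Again $X$ would be unirational, contradicting Lemma 16. ∎

**Remark 17.** Theorem 13 does not extend to multivalued functions. If $\mathcal G$ is a tree, the line flows are affine functions of $n_g-1$ generator powers. With these powers and $\omega_G$ as the state, the equation $\dot P_G=B_S\Gamma[\cos\eta]B_S^T\omega_G$ and the swing equation form an unconstrained model involving square roots. □

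### A. Case study

Consider the six-bus network used in [1], with generators $1,2,3$ and loads $4,5,6$. The loads form the path $4$–$5$–$6$, and each is adjacent to at least two generators. So $\mathcal H$ is a single active block, namely $K_4$ with one edge removed. The facets of $Q_\beta$ are eight triangles of normalized volume one and four parallelograms of normalized volume two. This gives $d_\beta=16$.

For generic weights and loads on this graph, the Galois group is $\mathfrak S_{16}$. No combination of elementary functions, integrals and roots of polynomials of degree at most $15$ expresses $P_G$. For the particular weights of [1], Theorem 13 applies to almost all feasible loads. Every exact trigonometric model for such a load vector must restrict its initial state.

## VII. Conclusions

We have determined the generic Galois group of the constant power constraints on every graph, both for the lossless model with constant voltage magnitudes and for the coupled power flow with shunts. In each case, a simple graph condition decides whether the generic reduced model has a closed form in the generator variables. For the lossless model with arbitrary positive weights and almost all loads, we have also shown that a compatibility condition on the initial state, as in [1], is unavoidable among trigonometric models once two generators are joined through loads.

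We have not classified the special weights and loads at which the Galois group becomes smaller. It also remains open which meshed networks admit unconstrained models with radicals in other coordinates, as trees do.
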